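# Rewarded soups revisited: near-optimality of weight interpolation from a two-term Cauchy–Schwarz inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarded soups trade off several rewards by interpolating the weights of networks fine-tuned on one reward each. Their main theoretical guarantee, due to Ramé et al., bounds the reward lost by interpolation for two quadratic rewards with diagonal Hessians. The original proof computes the optimal weights, rewrites the loss as the variance of an auxiliary random variable, and applies the Bhatia–Davis inequality. We prove exactly the same bound without any of these steps, using one polynomial identity and the Cauchy–Schwarz inequality for two numbers. The argument also shows that the bound is attained, and gives a guarantee for setting the interpolating coefficient equal to the user's preference.

## 1 Introduction

A network often has to satisfy several rewards whose relative importance is only known after training. Rewarded soups (RS) [1] handle this by training one expert per reward and averaging the experts' weights, in the spirit of model soups [2]. With two rewards, RS thus searches a segment instead of the whole weight space.

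**The price of interpolation.** Ramé et al. [1, Lemma 3] quantify what this restriction costs for quadratic rewards. Their bound depends on the user's preference, on what each expert loses on the other's reward, and on the largest ratio $M$ between the curvatures of the two rewards. Their proof, the only one we know, locates the global optimum and measures how far the segment passes from it.

**Towards a direct comparison.** The position of the optimum turns out to be unnecessary. The bound is the difference of two simple terms. The first is the regret of one explicit point of the segment. The second is a lower bound on the regret of *all* weights. This second term is linear in the experts' losses, so it can be checked on one coordinate and summed.

Our contributions are the following:

- We give a short, self-contained proof of the guarantee of [1] at full strength (Section 2).
- We read off from this proof a guarantee for the untuned coefficient, and the tightness of the bound (Section 3).

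## 2 Near-optimality of rewarded soups

### 2.1 Quadratic rewards with diagonal Hessians

Let $\theta_1\neq\theta_2$ be the weights of the two experts. The soups are $\theta(\lambda)=(1-\lambda)\cdot\theta_1+\lambda\cdot\theta_2$ for $\lambda\in[0,1]$, and the set of possible weights $\Theta\subset\mathbb R^d$ is any set containing them.

**Assumption 1** (Diagonal Hessians). *There are numbers $\eta_i^j>0$ such that, for $i\in\{1,2\}$ and $\theta\in\Theta$,*

$$R_i(\theta)=R_i(\theta_i)-\sum_{j=1}^d\eta_i^j\,(\theta^j-\theta_i^j)^2 .$$

A user with preference $\hat\mu\in[0,1]$ has reward $R_{\hat\mu}=(1-\hat\mu)R_1+\hat\mu R_2$. The reward lost by using RS is

$$\Delta R_{\hat\mu}=\sup_{\theta\in\Theta}R_{\hat\mu}(\theta)-\max_{\lambda\in[0,1]}R_{\hat\mu}(\theta(\lambda)).$$

We write $M=\max_j\max(\eta_1^j/\eta_2^j,\ \eta_2^j/\eta_1^j)$. The experts' losses are $\Delta_1=R_1(\theta_1)-R_1(\theta_2)$ and $\Delta_2=R_2(\theta_2)-R_2(\theta_1)$, so that

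$$\Delta_i=\sum_{j=1}^d\eta_i^j\,(\theta_2^j-\theta_1^j)^2>0. \tag{1}$$

**Remark 1.** We exclude $\theta_1=\theta_2$ only because the fraction in Equation (2) would read $0/0$. In that case $\Delta R_{\hat\mu}=0$.

### 2.2 The bound and its proof

**Lemma 1** (Ramé et al. [1, Lemma 3]). *Under Assumption 1, for every $\hat\mu\in[0,1]$,*

$$\Delta R_{\hat\mu}\le\frac{\hat\mu^2(1-\hat\mu)^2\,(M\Delta_1-\Delta_2)(M\Delta_2-\Delta_1)}{\big(\hat\mu(1-\hat\mu)(M-1)^2+M\big)\big((1-\hat\mu)\Delta_1+\hat\mu\Delta_2\big)}. \tag{2}$$

*In particular, $\Delta_1=\Delta_2$ gives $\Delta R_{\hat\mu}\le\frac{\hat\mu^2(1-\hat\mu)^2(M-1)^2}{\hat\mu(1-\hat\mu)(M-1)^2+M}\,\Delta_1$, and equal Hessians give $\Delta R_{\hat\mu}=0$.*

*Proof.* Put $a=1-\hat\mu$, $b=\hat\mu$ and $K=1+ab(M-1)^2/M$. Since $a+b=1$, we have $(ap+bq)(bp+aq)=pq+ab(p-q)^2$ for all real $p,q$. Hence

$$Kpq-(ap+bq)(bp+aq)=\frac{ab}{M}\,(Mp-q)(Mq-p). \tag{3}$$

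Define the *regret* $L(\theta)=aR_1(\theta_1)+bR_2(\theta_2)-R_{\hat\mu}(\theta)$. We first bound it from below for all weights, then evaluate it for one soup.

**First step.** Fix $\theta\in\Theta$ and a coordinate $j$. Write $p=\eta_1^j$, $q=\eta_2^j$, $x=\theta^j-\theta_1^j$ and $y=\theta^j-\theta_2^j$. Then

$$ab\,(bp+aq)(x-y)^2\ \le\ (bp+aq)\Big(\frac bp+\frac aq\Big)(apx^2+bqy^2)\ \le\ K\,(apx^2+bqy^2). \tag{4}$$

The first inequality is Cauchy–Schwarz. The second is Equation (3) divided by $pq$, whose right side is nonnegative by the definition of $M$. As $x-y=\theta_2^j-\theta_1^j$, summing over $j$ and using Equation (1) gives

$$ab\,(b\Delta_1+a\Delta_2)\le K\,L(\theta). \tag{5}$$

**Second step.** A soup has regret $L(\theta(\lambda))=a\Delta_1\lambda^2+b\Delta_2(1-\lambda)^2$. At $\bar\lambda=b\Delta_2/(a\Delta_1+b\Delta_2)\in[0,1]$, this equals $ab\Delta_1\Delta_2/(a\Delta_1+b\Delta_2)$. Subtracting the lower bound on $L(\theta)$ from Equation (5),

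$$\Delta R_{\hat\mu}\ \le\ \frac{ab\,\Delta_1\Delta_2}{a\Delta_1+b\Delta_2}-\frac{ab\,(b\Delta_1+a\Delta_2)}{K}\ =\ \frac{a^2b^2\,(M\Delta_1-\Delta_2)(M\Delta_2-\Delta_1)}{MK\,(a\Delta_1+b\Delta_2)}, \tag{6}$$

where the equality is Equation (3) with $(p,q)=(\Delta_1,\Delta_2)$. Since $MK=ab(M-1)^2+M$, this is Equation (2). ∎

**Remark 2.** The Cauchy–Schwarz step can be checked by expanding

$$\Big(\frac bp+\frac aq\Big)(apx^2+bqy^2)-ab(x-y)^2=\frac{(apx+bqy)^2}{pq}.$$

**Remark 3.** Ramé et al. note that co-diagonalizable Hessians are enough. In fact, Lemma 1 covers $R_i(\theta)=R_i(\theta_i)-(\theta-\theta_i)^\top H_i(\theta-\theta_i)$ for any symmetric positive definite $H_1,H_2$, by a standard change of variables. Write $H_1^{-1/2}H_2H_1^{-1/2}=O\,\mathrm{diag}(r_j)\,O^\top$ with $O$ orthogonal. The linear map $\theta\mapsto O^\top H_1^{1/2}\theta$ preserves interpolation and yields Assumption 1 with $\eta_1^j=1$ and $\eta_2^j=r_j$. Then $M$ is the least number such that $H_1\preceq MH_2$ and $H_2\preceq MH_1$.

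## 3 Consequences of the proof

We keep the notation $a$, $b$, $K$, $L$ and $\bar\lambda$. Nothing in this section is needed for Lemma 1.

### 3.1 Untuned soups: setting the coefficient to the preference

In practice, one often takes $\lambda=\hat\mu$ without any validation [1, 3, 4]. The first step of the proof is exactly a guarantee for this choice.

**Lemma 2** (Regret of the untuned soup). *Under Assumption 1, for every $\theta\in\Theta$,*

$$L(\theta(\hat\mu))\le K\,L(\theta)\le\frac{(M+1)^2}{4M}\,L(\theta).$$

*Proof.* We have $L(\theta(\hat\mu))=ab^2\Delta_1+a^2b\Delta_2$, which is the left side of Equation (5). The second inequality follows from $ab\le 1/4$ and $L\geq 0$. ∎

For $M=2$, the untuned soup thus has at most $9/8$ times the optimal regret.

### 3.2 Tightness: the bound is attained in dimension two

By Equation (1), we always have $1/M\le\Delta_1/\Delta_2\le M$. On this whole range, no better bound can be stated in terms of $\hat\mu$, $M$, $\Delta_1$ and $\Delta_2$.

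**Lemma 3** (Tightness). *Let $M>1$ and $\Delta_1,\Delta_2>0$ satisfy $1/M\le\Delta_1/\Delta_2\le M$. There are rewards on $\Theta=\mathbb R^2$ with these parameters for which Equation (2) is an equality for every $\hat\mu$.*

*Proof.* Take $(\eta_1^1,\eta_1^2)=(M,1)$, $(\eta_2^1,\eta_2^2)=(1,M)$, $\theta_1=0$ and

$$\theta_2=\Bigg(\sqrt{\frac{M\Delta_1-\Delta_2}{M^2-1}},\ \sqrt{\frac{M\Delta_2-\Delta_1}{M^2-1}}\Bigg).$$

Then Equation (1) holds. In both coordinates $(Mp-q)(Mq-p)=0$, so the second inequality in Equation (4) is an equality. By Remark 2, so is the first when $\theta^j=(ap\,\theta_1^j+bq\,\theta_2^j)/(ap+bq)$. Equality in Equation (5) is therefore attained. Finally, $\bar\lambda$ is the stationary point of the convex quadratic $\lambda\mapsto L(\theta(\lambda))$, hence its minimizer. Thus Equation (6) is an equality. ∎

## 4 Related work

The closest work is the **original proof** in [1], from which the statement of Lemma 1 and the coefficient $\bar\lambda$ are taken. That proof solves for the global optimum, which has its own coefficient $\hat\lambda^j$ in each coordinate, and expands the reward around it. It then builds a probability distribution on the $\hat\lambda^j$ whose variance is proportional to $\Delta R_{\hat\mu}$. It concludes by applying the Bhatia–Davis inequality [5], bounding the range of the $\hat\lambda^j$, and substituting the mean and the normalizing constant. Both proofs ultimately use the nonnegativity of a product of distances to the two ends of an interval. We apply this fact directly to the curvatures, so Equation (4) replaces the optimum, the expansion, the distribution and the variance bound. The identity that justifies Equation (4) also performs the final simplification.

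Our ingredients are classical in the study of **inequalities between means**. The second inequality in Equation (4) is a two-point reverse arithmetic–harmonic mean inequality of Kantorovich type [6]. It appears with the same weight-dependent constant in [7, Remark 2.5]. Summing a pointwise inequality that is tight at both ends of an interval is a standard device for such results; see for instance Rennie [8]. The first inequality in Equation (4) is the scalar case of the variational inequality for parallel sums of Anderson and Duffin [9]. We claim no novelty for these facts. Our contribution is the observation that the bound of [1] splits as in Equation (6), which reduces it to these two scalar inequalities.

Later **analyses of rewarded soups** address other questions. Shi et al. [10] show that parameter merging can fail to be optimal for regularized policies. Xie et al. [3] compare RS with soups of experts trained on mixed rewards, for Hessians proportional to the identity. Ghari et al. [4] bound the convergence of a procedure that merges repeatedly during training.

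## 5 Discussion: limitations

We simplify the proof of a known bound, and we inherit its **modeling assumptions**: two quadratic rewards, experts that maximize them exactly, and a linear preference. The results do not establish that the rewards of real networks are close to quadratic. They also require **comparable curvatures**. For $0<\hat\mu<1$, the factor $K$ grows linearly with $M$, and the example in Lemma 3 shows that this growth is unavoidable.

## 6 Conclusion

The near-optimality of rewarded soups follows from one scalar inequality, summed over coordinates, and from the regret of one explicit soup. This recovers the exact bound of Ramé et al. without computing the optimal weights. It also shows that the bound is tight, and that the untuned soup is within a factor $(M+1)^2/(4M)$ of the optimal regret.
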